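# An Oracle Inequality for Generalized Cross-Validation of Monotone Cubic B-Splines under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone splines are often tuned by generalized cross-validation (GCV), with the degrees of freedom read off from the active constraints. The classical optimality theory of GCV does not apply to these nonlinear fits. We prove an oracle inequality with leading constant one for penalized cubic B-splines with ordered coefficients, and for additive models with a fixed number of such components. We assume Gaussian errors of unknown variance $\sigma^2$, nearly equally spaced knots, a well-conditioned design and a bounded signal-to-noise ratio. The regression function need not be smooth or monotone. With probability at least $1-n^{-2}$, the Euclidean error of the selected fit exceeds that of the best candidate in hindsight by at most $C\sigma\log^2n$. The candidates may comprise polynomially many knot sequences and all penalty parameters in an interval of polynomial length. Thus GCV is asymptotically optimal whenever the smallest total squared risk grows faster than $\sigma^2\log^4n$. Given enough knots, the tuned fit attains the rate $n^{-2/3}$ for bounded monotone curves, and the rate $n^{-4/5}$ when they also have a Lipschitz derivative. The main step bounds the expected degrees of freedom by the risk, up to logarithmic factors. No such bound holds for general convex constraints.

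## 1 Introduction

Growth curves, dose–response curves and item response functions are known in advance to be monotone, and are usually believed to be smooth as well. Splines can use both kinds of information. Ramsay (1988) combined integrated splines with nonnegative weights, and He and Shi (1998) constrained the derivative of a quadratic spline. Meyer (2012) and Pya and Wood (2015) added roughness penalties. Wang et al. (2023) studied penalized cubic B-splines with ordered coefficients. They expressed the solution through its ties, proposed tuning it by GCV or an information criterion, and suggested additive models for future work.

All these fits depend on knots and penalties. For ordinary splines, the GCV criterion of Craven and Wahba (1979) is justified by the theorems of Li (1986, 1987): asymptotically it does as well as an oracle who knows the regression function. Kneip (1994) gave finite-sample bounds for Mallows' criterion over ordered linear smoothers. Under inequality constraints, GCV is computed as if the active constraints had been fixed in advance. This practice goes back at least to Villalobos and Wahba (1987).

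The theory for constrained fits is less complete. Utreras (1985) and Mammen and Thomas-Agnan (1999) obtained convergence rates for suitably chosen penalties. Meyer and Woodroofe (2000) and Chen et al. (2020) showed that the active constraints give an unbiased risk estimate at each fixed tuning parameter. Unbiasedness does not survive minimization, as Tibshirani and Rosset (2019) emphasized. The closest general result is that of Bellec and Zhang (2021). They proved oracle inequalities for Stein's risk estimate over finitely many Lipschitz estimators, with a remainder that depends on the size of the Jacobians, and showed that such a remainder is unavoidable in general. Miolane and Montanari (2021) controlled the lasso over a continuum of penalties, but for Gaussian designs in which the total risk is of order $n$. To our knowledge, no counterpart of Li's theorem is known for inequality-constrained splines.

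We prove one for monotone cubic B-splines and their additive extension, under Gaussian errors and regularity conditions on the knots and the design. There are two obstacles. First, the fluctuation of the criterion is governed by the degrees of freedom, which under a constraint can be far larger than the risk. We show that this does not happen for monotone splines. Second, the degrees of freedom jump at data-dependent values of the penalty, and a minimizer could exploit these jumps. We show that the noise prevents many constraints from changing at once.

Section 2 defines the estimator, compares its degrees of freedom with its risk, and states the oracle inequality. Section 3 derives asymptotic optimality and adaptive rates. Section 4 discusses limitations. The proofs are in the Supplementary Material, which follows the references.

## 2 Monotone Cubic B-spline

### 2.1 Preliminary

We observe
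$$y_i=f(x_i)+\sigma z_i,\qquad i=1,\dots,n,$$
where the $x_i\in[0,1]^d$ are fixed, the $z_i$ are independent $N(0,1)$ variables, and $\sigma>0$ is unknown. A function is identified with its vector of values at the design points, and $\|\cdot\|$ is the Euclidean norm. Thus $\|g-f\|^2$ is a sum over $n$ points, not an average.

A *knot system* $\Xi$ assigns to each coordinate $l$ a knot sequence on $[0,1]$, with the two boundary knots repeated four times. It defines cubic B-splines $B_{l1},\dots,B_{lJ_l}$. An additive spline is a function $g=\sum_{l=1}^d g_l$, where $g_l=\sum_j\gamma_{lj}B_{lj}$ depends on the $l$th coordinate. For a tuning parameter $t=(\Xi,\lambda)$ with $\lambda\in[0,\infty)^d$, let $\hat f_t$ solve
$$
\min_g\ \|y-g\|^2+\sum_{l=1}^d\lambda_l\int_0^1(g_l'')^2
\qquad\text{s.t.}\quad \gamma_{l1}\le\cdots\le\gamma_{lJ_l},\quad l=1,\dots,d. \tag{1}
$$
When $d=1$, this is the monotone cubic spline ($\lambda=0$) or the monotone smoothing spline ($\lambda>0$) of Wang et al. (2023).

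Consider the linear space of additive splines whose adjacent coefficients are equal wherever those of the solution are equal. Let $\mathbf H_t$ be the hat matrix of penalized least squares on this space. Then $\hat f_t=\mathbf H_ty$, where $\mathbf H_t$ itself depends on $y$. Put
$$\mathrm{df}(t)=\operatorname{tr}\mathbf H_t,\qquad \mathrm{RSS}(t)=\|y-\hat f_t\|^2,\qquad R(t)=\mathbb E\|\hat f_t-f\|^2 .$$
For $d=1$ and $\lambda=0$, $\mathrm{df}(t)$ is the number of distinct coefficients.

Fix $d$ and a constant $\kappa\ge1$. We use three assumptions.

**Assumption 1** (Nearly equally spaced knots). In coordinate $l$, adjacent distinct knots are at a distance between $1/(\kappa J_l)$ and $\kappa/J_l$.

**Assumption 2** (Well-conditioned design). Every additive spline with $\int_0^1 g_l=0$ for $l\ge2$ satisfies
$$\frac n\kappa\sum_l\int_0^1g_l^2\ \le\ \|g\|^2\ \le\ \kappa n\sum_l\int_0^1g_l^2 .$$

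**Assumption 3** (Bounded signal-to-noise ratio). $\|f\|^2\le\kappa n\sigma^2$.

Unless stated otherwise, constants $c,C>0$ depend only on $d$ and $\kappa$, and $n$ exceeds such a constant.

**Remark 1.** For $d=1$, Assumption 2 says that the eigenvalues of the B-spline Gram matrix are of order $n/J_1$. It holds for equally spaced design points and knots with at least four points per knot interval. For independent design points with a density bounded above and below, it holds with high probability when $J_l\le cn/\log n$, by Stone (1985) and the matrix Chernoff inequality (Tropp, 2012). Our results then apply conditionally on the design.

### 2.2 Degrees of Freedom and Mean Square Error

Wang et al. (2023) computed the mean square error with the ties held fixed. The next theorem accounts for their randomness.

**Theorem 1.** *Under Assumptions 1–3, for every $\lambda\in[0,\infty)^d$,*
$$
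\mathbb E\|\hat f_t-\mathbb E\hat f_t\|^2\ \le\ \sigma^2\,\mathbb E\,\mathrm{df}(t)\ \le\ C\min\Big\{\big(R(t)+\sigma^2\big)\log^3n,\ \ \sigma^2n^{1/3}\log^2n\Big\}.
$$

So the risk equals the squared bias plus $\sigma^2\mathbb E\,\mathrm{df}(t)$, up to a logarithmic factor. The first inequality is standard. The content of the theorem is the lower bound on $R(t)$ in the second.

**Remark 2.** Convexity of the constraint is not enough for this bound. Take $f=0$ and $\sigma=1$, and project $y$ onto the cube $[-n^{-2/5},n^{-2/5}]^n$. The risk is of order $n^{1/5}$, but the expected degrees of freedom are of order $n^{3/5}$. Now let Mallows' criterion $\mathrm{RSS}+2\,\mathrm{df}$ choose between this fit and the zero fit. The difference of the two criteria is a sum of independent terms, with mean of order $n^{1/5}$ and standard deviation of order $n^{3/10}$. By the central limit theorem, the wrong fit is chosen with probability tending to $1/2$.

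### 2.3 Selection of Parameters

The criteria are
$$\mathrm{GCV}(t)=\frac{\mathrm{RSS}(t)}{(1-\mathrm{df}(t)/n)^2},\qquad \mathrm{AIC}(t)=n\log\mathrm{RSS}(t)+2\,\mathrm{df}(t).$$
Let $\mathcal X$ be a fixed collection of at most $n^\kappa$ knot systems. The candidate set $\mathcal T$ is any fixed nonempty subset of $\mathcal X\times[0,n^\kappa]^d$. The criteria are discontinuous in $\lambda$, so their infimum may not be attained. We therefore let $\hat t\in\mathcal T$ be any measurable choice with
$$\mathrm{GCV}(\hat t)\le(1+1/n)\inf_{\mathcal T}\mathrm{GCV}\qquad\text{or}\qquad \mathrm{AIC}(\hat t)\le\inf_{\mathcal T}\mathrm{AIC}+1 .$$

**Theorem 2.** *Suppose that every knot system in $\mathcal X$ satisfies Assumptions 1 and 2, and that Assumption 3 holds. With probability at least $1-n^{-2}$, both of the following hold.*

- *Uniform accuracy: for all $t\in\mathcal T$,*
$$
\Big|\mathrm{RSS}(t)+2\sigma^2\mathrm{df}(t)-\sigma^2\|z\|^2-\|\hat f_t-f\|^2\Big|\le C\sigma\log^2n\,\Big(\|\hat f_t-f\|+\sigma\sqrt{\log n}\Big). \tag{2}
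$$
- *Oracle inequality:*
$$
\|\hat f_{\hat t}-f\|\ \le\ \inf_{t\in\mathcal T}\|\hat f_t-f\|+C\sigma\log^2n. \tag{3}
$$

*Moreover,*
$$
\big(\mathbb E\|\hat f_{\hat t}-f\|^2\big)^{1/2}\le\inf_{t\in\mathcal T}R(t)^{1/2}+C\sigma\log^2n. \tag{4}
$$

The theorem covers the choice of knots, of penalties, or of both. It does not require $f$ to be monotone, smooth or additive.

**Remark 3.** The proof combines Theorem 1 with two borrowed ideas. One is the Gaussian change of variables of Ramer (1974), which gives an exponential form of the identity of Stein (1981). The other is smoothed analysis (Spielman and Teng, 2004), which Li and Singer (2018) applied to the lasso path. The proof of Theorem 1 adapts the cutoff argument behind Caccioppoli's inequality for elliptic equations.

## 3 Optimality and Rates

The first consequence is the counterpart of Li's theorem.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that $\inf_{\mathcal T}R(t)/(\sigma^2\log^4n)\to\infty$. Then*
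$$
\frac{\|\hat f_{\hat t}-f\|^2}{\inf_{\mathcal T}\|\hat f_t-f\|^2}\to1\ \text{ in probability},\qquad \frac{\mathbb E\|\hat f_{\hat t}-f\|^2}{\inf_{\mathcal T}R(t)}\to1 .
$$
*The condition on $R$ holds if $d=1$, $\sigma$ is fixed, $f$ is a fixed Lipschitz nondecreasing function that is not affine, and all candidates have $J_1\ge n^a$ for some $a>0$.*

The second consequence is adaptation to the shape of the curve.

**Corollary 2.** *Under the assumptions of Theorem 2, suppose that $\mathcal T$ contains $\{\Xi\}\times[0,n^\kappa]^d$ for some $\Xi$ with $\min_lJ_l\ge n^{2/3}$. Let $f=\sum_lf_l$, where each $f_l$ is nondecreasing and $|f_l|\le\kappa\sigma$.*

- *Without further conditions, $n^{-1}\mathbb E\|\hat f_{\hat t}-f\|^2\le C\sigma^2n^{-2/3}$.*
- *If each $f_l'$ is Lipschitz with constant $\kappa\sigma$, then $n^{-1}\mathbb E\|\hat f_{\hat t}-f\|^2\le C\sigma^2n^{-4/5}$.*
- *Let $d=1$ and let $\Xi$ have $J_1\ge n/\kappa$. Suppose that $f(x)=\sigma F((x-x_0)/\delta)$, where $1/n\le\delta\le1$, $F$ is constant on $(-\infty,-1]$ and on $[1,\infty)$, and $F'$ is Lipschitz with constant $\kappa$. Then*
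$$\mathbb E\|\hat f_{\hat t}-f\|^2\le C\sigma^2\{(n\delta)^{1/5}+\log^4n\}.$$

The first two rates are the usual minimax rates, with no logarithmic loss. Linear smoothers cannot attain the first (Donoho and Johnstone, 1998), and isotonic regression does not attain the second (Zhang, 2002). The third bound concerns a steep sigmoid. Up to the logarithmic term, its risk depends only on the order $n\delta$ of the number of observations in the transition, although the location and width of the transition are unknown.

## 4 Discussions

Under the stated assumptions, treating the observed ties as fixed gives a criterion that tracks the loss uniformly over the tuning parameters. This supports tuning a monotone spline with its own degrees of freedom. In their simulations, Wang et al. (2023) instead took the tuning parameters from the unconstrained spline. Our results do not cover that rule.

Several limitations remain. The proof uses Gaussian errors, whereas Li (1987) needs only moment conditions for linear smoothers. We have not tried to optimize the powers of $\log n$, and we do not prove that the ratios in Corollary 1 tend to one when the oracle risk is below $\sigma^2\log^4n$. Assumption 2 excludes placing a knot at every observation, although it allows a fixed fraction of them. Finally, Appendix C uses the shape constraint only through the bounds of Appendix B and the linear independence of the inequalities. Proving those bounds for convex splines is the natural next step.

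## References

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference*, 3, 224–294.

Bellec, P. C., and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49, 1864–1903.

Chen, X., Lin, Q., and Sen, B. (2020). On degrees of freedom of projection estimators with applications to multivariate nonparametric regression. *J. Amer. Statist. Assoc.*, 115, 173–186.

Craven, P., and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.*, 31, 377–403.

de Boor, C. (1978). *A Practical Guide to Splines*. Springer.

Donoho, D. L., and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26, 879–921.

He, X., and Shi, P. (1998). Monotone B-spline smoothing. *J. Amer. Statist. Assoc.*, 93, 643–650.

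Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.*, 22, 835–866.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.*, 14, 1101–1112.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.*, 15, 958–975.

Li, Y., and Singer, Y. (2018). The well-tempered lasso. *Proceedings of ICML*.

Mammen, E., and Thomas-Agnan, C. (1999). Smoothing splines and shape restrictions. *Scand. J. Statist.*, 26, 239–252.

Meyer, M. C. (2012). Constrained penalized splines. *Canad. J. Statist.*, 40, 190–206.

Meyer, M., and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 28, 1083–1104.

Miolane, L., and Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 49, 2313–2335.

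Pya, N., and Wood, S. N. (2015). Shape constrained additive models. *Stat. Comput.*, 25, 543–559.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 15, 166–187.

Ramsay, J. O. (1988). Monotone regression splines in action. *Statist. Sci.*, 3, 425–441.

Spielman, D. A., and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM*, 51, 385–463.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1135–1151.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.*, 13, 689–705.

Tibshirani, R. J., and Rosset, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.*, 114, 697–712.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 389–434.

Utreras, F. I. (1985). Smoothing noisy data under monotonicity constraints. *Numer. Math.*, 47, 611–625.

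Villalobos, M., and Wahba, G. (1987). Inequality-constrained multivariate smoothing splines with application to the estimation of posterior probabilities. *J. Amer. Statist. Assoc.*, 82, 239–248.

Wang, L., Fan, X., Li, H., and Liu, J. S. (2023). Monotone cubic B-splines with a neural-network generator. arXiv:2307.01748.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.*, 30, 528–555.

# Supplementary Material

By scale equivariance we take $\sigma=1$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$.

## A Basic Properties

**Identifying the constants.** For each $l\ge2$, append an independent $N(0,1)$ observation, with true mean $0$ and fitted value $\sqrt n\int g_l$. Moving a constant from $g_l$ to $g_1$ changes nothing in (1), so these artificial observations are fitted exactly. The original fitted values, the ties and RSS are unchanged. The degrees of freedom increase by $d-1$. The squared error increases by a $\chi^2_{d-1}$ variable that is the same for all $t$ and is $O(\log n)$ with probability at least $1-n^{-3}$.

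It therefore suffices to prove the results for the enlarged problem. From now on $y,f,z,\hat f_t,\mathbf H_t$ and $R$ refer to that problem, and $D=\operatorname{tr}\mathbf H_t=\mathrm{df}+d-1$.

**Rescaling the coefficients.** Put $\beta_{lj}=(n/J_l)^{1/2}\gamma_{lj}$, and write the fitted vector as $\mathbf X\beta$. Under Assumption 1, the B-spline basis is stable: $\int g_l^2\asymp J_l^{-1}\sum_j\gamma_{lj}^2$ (de Boor, 1978). Together with Assumption 2, this gives
$$c\mathbf I\preceq\boldsymbol\Gamma:=\mathbf X^T\mathbf X\preceq C\mathbf I .$$
In particular, $\sum_lJ_l\le n+d-1$.

Consider one component, drop the index $l$, and let $(\tau_j)$ be its augmented knots. Define
$$w_j=\tfrac J3(\tau_{j+4}-\tau_{j+1})\asymp1,\qquad s_j(\beta)=\frac{\beta_{j+1}-\beta_j}{w_j},\qquad h=J(\lambda/n)^{1/4}.$$
We call the $s_j$ the *slopes* of $\beta$, and write $(\Delta s)_j=s_{j+1}-s_j$. By the B-spline derivative formula, $g''$ is piecewise linear, and its values at the knots are
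$$2J(J/n)^{1/2}(\Delta s)_j/(\tau_{j+4}-\tau_{j+2}).$$
Hence
$$
\lambda\int(g'')^2=h^4s^T\mathbf Ws,\qquad s^T\mathbf Ws\asymp\|\Delta s\|^2. \tag{5}
$$
Here $\mathbf W$ is symmetric, has bounded entries, and satisfies $W_{ij}=0$ for $|i-j|>2$.

**The solution map.** Let $\mathrm{pen}(\beta)$ be the total penalty, and put $\|\beta\|_Q^2=\|\mathbf X\beta\|^2+\mathrm{pen}(\beta)$. Let $\mathcal K$ be the cone of vectors that are nondecreasing within each component. The solution $\hat\beta$ minimizes $\frac12\|\beta\|_Q^2-y^T\mathbf X\beta$ over $\mathcal K$. Adding the optimality conditions for two responses $y,y'$ gives
$$
\|\hat\beta-\hat\beta'\|_Q^2\le(y-y')^T\mathbf X(\hat\beta-\hat\beta'). \tag{6}
$$
Thus $\|\hat\beta-\hat\beta'\|_Q\le\|y-y'\|$ and $\|\hat f_t\|\le\|y\|$.

The solution is a projection onto a polyhedral cone, so its ties are locally constant for almost every $y$. Let $T$ be the space of vectors that have these ties. The Jacobian of $\hat\beta$ is then $\mathbf M\mathbf X^T$, where $\mathbf M$ is the symmetric matrix defined by
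$$
\psi^T\mathbf M\psi=\sup_{v\in T\setminus\{0\}}\frac{(\psi^Tv)^2}{\|v\|_Q^2}. \tag{7}
$$
The Jacobian of $\hat f_t$ is $\mathbf H_t=\mathbf X\mathbf M\mathbf X^T$, and $0\preceq\mathbf H_t\preceq\mathbf I$. Put $\zeta=\mathbf X^Tz$. Stein's identity gives $\mathbb E\,\zeta^T\hat\beta=\mathbb ED$.

The covariance of $\zeta$ is at most $C\mathbf I$. By adding an independent Gaussian vector and using Jensen's inequality, we obtain
$$
\mathbb E\,\Phi(\zeta)\le\mathbb E\,\Phi(\sqrt C Z)\quad\text{for convex }\Phi\text{ and standard normal }Z. \tag{8}
$$

## B Proof of Theorem 1

For $m\in\mathcal K$, define
$$S(m)=\sup_{\beta\in\mathcal K}\Big\{\zeta^T(\beta-m)-\tfrac12\|\beta-m\|_Q^2\Big\}.$$

### B.1 A bound from a partition

**Lemma 1.** *Let $m\in\mathcal K$, and partition the indices of each component into intervals. Call an interval $I$ short if $|I|\le2+h$, and flat if $|I|(\max_Im-\min_Im)^2\le16$. If $P_1$ intervals are short and the remaining $P_2$ are flat, then $\mathbb ES(m)\lesssim P_1+P_2\log n$.*

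*Proof.* By (5),
$$\|v\|_Q^2\gtrsim\sum_I\big\{\|v_I\|^2+h^4\|\Delta s(v_I)\|^2\big\}.$$
Dropping the order constraints between intervals gives $S(m)\le\sum_IS_I$, where $S_I$ is the corresponding supremum on $I$. Each $S_I$ is convex in $\zeta_I$. By (8), we may take $\zeta_I$ to be a constant multiple of a standard normal vector.

Let $I$ be flat. Then $m_I$ is within distance $4$ of a constant vector. Recentering at that vector gives $\mathbb ES_I\lesssim1+\mathbb E\|\mathrm{iso}(Z)\|^2$, where $\mathrm{iso}$ denotes isotonic regression on $I$. The last expectation equals $\sum_{j\le|I|}1/j$ (Amelunxen et al., 2014), which is $O(\log n)$.

Let $I$ be short. If $|I|\le3$, then $\mathbb ES_I\lesssim1$. Otherwise $h\ge2$ and $|I|\le2h$. Let $\mathbf P$ be the orthogonal projection onto the two-dimensional kernel of $v\mapsto\Delta s(v)$. Summing twice shows that $v$ differs from an element of this kernel by $\mathbf U\Delta s(v)$, for a matrix $\mathbf U$ with entries $O(|I|)$. Therefore
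$$\zeta_I^Tv\le\|\mathbf P\zeta_I\|\,\|v\|+\|\mathbf U^T(\mathbf I-\mathbf P)\zeta_I\|\,\|\Delta s(v)\|,$$
and $\mathbb ES_I\lesssim1+|I|^4/h^4\lesssim1$. ∎

### B.2 Upper bound on the degrees of freedom

Fix $t$, and from now on let $m=\mathbb E\hat\beta\in\mathcal K$. Applying (6) to two independent responses gives
$$
\mathbb E\|\hat\beta-m\|_Q^2\le\mathbb ED. \tag{9}
$$
This proves the first inequality of the theorem. Also,
$$\mathbb ED=\mathbb E\,\zeta^T(\hat\beta-m)\le\mathbb ES(m)+\tfrac12\mathbb ED,$$
so
$$
\mathbb ED\le2\,\mathbb ES(m). \tag{10}
$$

For a component and a power of two $L$ with $\max(2,h)\le L\le J$, define the integer *cells* $(kL,(k+1)L]$ and the numbers
$$a_k=\sqrt L\,\big(m_{(k+1)L}-m_{kL}\big),\qquad 1\le k\le J/L-1 .$$
Let $N$ be the maximum of $\#\{k:a_k\ge4\}$ over all components and all such $L$. If there is no such $L$, put $N=0$.

**Lemma 2.** $\mathbb ES(m)\lesssim(1+N)\log^2n$ *and* $N\lesssim n^{1/3}$.

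*Proof.* Bisect each index set dyadically. A cell of length $L\ge\max(2,h)$ is split if it is the first cell, if it is an incomplete last cell, or if $a_k\ge4$. At most $N+2$ cells are split at each level. The resulting partition has $O((1+N)\log n)$ intervals, each short or flat. Lemma 1 gives the first bound.

Now take the component and the $L$ that attain $N$. The $N$ ranges $[m_{kL},m_{(k+1)L}]$ with $a_k\ge4$ have disjoint interiors and length at least $4/\sqrt L$. At most $N/2+2$ of them meet $[-N/\sqrt L,N/\sqrt L]$. Each of the other cells contributes at least $N^2$ to $\|m\|^2$. Hence $(N/2-2)N^2\le\|m\|^2\lesssim\mathbb E\|y\|^2\lesssim n$. ∎

### B.3 Lower bound on the risk

**Lemma 3.** $N\lesssim(1+R)\log n$.

The idea is to show that the fit is free to move between two significant rises, at a cost in penalty that is no larger than the cost in least squares. It must then follow the noise there.

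*Proof.* Work with the component and the $L$ that attain $N$. Put
$$\rho=\mathbf X^T(\hat f_t-f),\qquad\omega_j=\mathbb E(\hat\beta_j-m_j)^2+\mathbb E\rho_j^2 .$$
Since $\boldsymbol\Gamma\asymp\mathbf I$, we have $\sum_j\omega_j\lesssim R$.

*Step 1: selecting peaks.* Call $k$ a *peak* if $a_k\ge4$ and $a_i\le2a_k$ for all admissible $i$ with $|i-k|\le4$. From an index with $a_k\ge4$ that is not a peak, we can move at most four places and more than double the value. Since $a_k\le2\sqrt L\|m\|\lesssim n$, we reach a peak after $O(\log n)$ moves. So the number of peaks is at least $cN/\log n$.

Discard the peaks with $k\le5$ or $k>J/L-6$. Thin the rest so that they are at least 20 apart, and group them into consecutive pairs. This leaves at least $cN/\log n-C$ pairs. We show that each pair $k<k'$ satisfies
$$
\sum_{(k-4)L<j\le(k'+5)L}\omega_j\ge c. \tag{11}
$$
These ranges are disjoint, so (11) proves the lemma. We may assume that the sum in (11) is at most $1/8$.

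*Step 2: a good event.* Let $U=((k-4)L,(k+5)L]$. Let $E_k$ be the event that
$$\|(\hat\beta-m)_U\|\le1,\qquad\|\rho_U\|\le1,\qquad\max_{I\subset U}\Big|\sum_{j\in I}\zeta_j\Big|\le C\sqrt L,$$
where $I$ ranges over intervals. By Markov's inequality, (8) and Doob's inequality, $\Pr(E_k)\ge3/4$ for a suitable $C$.

On $E_k$, the averages of $\hat\beta$ and $m$ over each cell in $U$ differ by at most $L^{-1/2}$. Both sequences are monotone and $k$ is a peak, so
$$
\hat\beta_{(k+2)L}-\hat\beta_{(k-1)L}\ge\frac{a_k}{2\sqrt L},\qquad V:=\hat\beta_{(k+4)L}-\hat\beta_{(k-3)L}\le\frac{19a_k}{\sqrt L}. \tag{12}
$$

*Step 3: a local bound on roughness.* Let $\chi$ equal $1$ on $[(k-1)L,(k+2)L]$, vanish outside $((k-2)L,(k+3)L)$, and be linear in between. Put $\phi=\chi^2$ and $s=s(\hat\beta)\ge0$. With products taken entrywise, put
$$r=\phi s,\qquad\mathcal E=r^T\mathbf Wr.$$
We claim that $h^4\mathcal E\lesssim a_k^2$ on $E_k$.

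Let $p\ge0$ be the tent sequence supported in $(kL,(k+1)L)$ and normalized by $\sum_jw_jp_j=1$. It satisfies $p^T\mathbf Wp\lesssim L^{-3}$. Put $\mu=\sum_jw_j\phi_j^2s_j\le V$. Let $v$ be the vector that is supported in $U$ and has slopes $\mu p-\phi^2s$. Then $\hat\beta+v\in\mathcal K$, $\|v\|_\infty\le V$, and the total variation of $v$ is at most $2V$. Optimality of $\hat\beta$ gives
$$v^T(\rho-\zeta)+h^4s^T\mathbf W(\mu p-\phi^2s)\ge0 .$$
On $E_k$ we have $|v^T\rho|\lesssim V\sqrt L$, and summation by parts gives $|v^T\zeta|\lesssim V\sqrt L$. Since $\phi=1$ within two places of the support of $p$,
$$s^T\mathbf Wp=r^T\mathbf Wp\lesssim L^{-3/2}\sqrt{\mathcal E}.$$
Hence
$$
h^4s^T\mathbf W(\phi^2s)\lesssim h^4L^{-3/2}V\sqrt{\mathcal E}+V\sqrt L. \tag{13}
$$

Symmetry of $\mathbf W$ gives the identity
$$\mathcal E-s^T\mathbf W(\phi^2s)=-\tfrac12\sum_{i,j}W_{ij}s_is_j(\phi_i-\phi_j)^2 .$$
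Only terms with $|i-j|\le2$ contribute, and for them $(\phi_i-\phi_j)^2\lesssim L^{-2}(\phi_i+\phi_j)$. So the right side is at most $CL^{-2}\|r\|_\infty V$ in absolute value. By (5), $\|r\|_\infty\lesssim\sqrt{L\mathcal E}$. Combining this with (13),
$$h^4\mathcal E\lesssim h^4L^{-3/2}V\sqrt{\mathcal E}+V\sqrt L .$$
Using $h\le L$, (12) and $a_k\ge4$, we conclude that
$$h^4\mathcal E\lesssim h^4L^{-3}V^2+V\sqrt L\le LV^2+V\sqrt L\lesssim a_k^2,$$
as claimed.

By (12), $\sum_jw_jr_j\ge a_k/(2\sqrt L)$. The normalized sequence $\bar r=r/\sum_jw_jr_j$ therefore satisfies
$$
h^4\,\bar r^T\mathbf W\bar r\lesssim L. \tag{14}
$$
It is nonnegative and vanishes wherever $\hat\beta$ has a tie.

*Step 4: the fit follows the noise.* Construct $\bar r'$ in the same way at $k'$. The event $E_k\cap E_{k'}$ has probability at least $1/2$. On this event, let $u$ be the vector that starts at zero, has slopes $\bar r-\bar r'$, and vanishes in the other components. Then $u\in T$ and $0\le u\le1$. It equals $1$ on the deterministic interval $I=[(k+3)L,(k'-2)L]$, and it has at most $2|I|$ nonzero entries. By (14), $\|u\|_Q^2\lesssim|I|+L\lesssim|I|$.

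Let $\psi$ be the indicator vector of $I$. By (7), $\psi^T\mathbf M\psi\gtrsim|I|$ on this event. Since $\mathbf M\succeq0$ always, $\mathbb E\,\psi^T\mathbf M\psi\gtrsim|I|$. Gaussian integration by parts gives
$$\operatorname{Cov}(\psi^T\hat\beta,\ \psi^T\boldsymbol\Gamma^{-1}\zeta)=\mathbb E\,\psi^T\mathbf M\psi .$$
Also $\operatorname{Var}(\psi^T\boldsymbol\Gamma^{-1}\zeta)\lesssim|I|$. Two applications of the Cauchy–Schwarz inequality now give
$$|I|\lesssim\operatorname{Var}(\psi^T\hat\beta)\le|I|\sum_{j\in I}\omega_j .$$
This proves (11). ∎

Lemmas 2 and 3 give
$$
\mathbb ES(m)\lesssim\min\{(1+R)\log^3n,\ n^{1/3}\log^2n\}. \tag{15}
$$
Together with (10), this proves Theorem 1. ∎

## C Proof of Theorem 2

### C.1 Reduction to a grid

Let $\eta=n^{-C_0}$. For $t=(\Xi,\lambda)$, obtain $t'=(\Xi,\lambda')$ by rounding each $\lambda_l$ down to a multiple of $\eta$.

**Lemma 4.** *For a sufficiently large constant $C_0$, we have $\|\hat f_t-\hat f_{t'}\|\le n^{-2}\|y\|$ for all $y$ and all $t\in\mathcal T$. With probability at least $1-n^{-3}$, we also have $|D(t)-D(t')|\le d+1$ for all $t\in\mathcal T$.*

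*Proof.* The exponents $C$ in this proof do not depend on $C_0$. Reparametrize each component by its first coefficient and its increments, and collect these in a vector $\alpha$. The problem becomes
$$\min_\alpha\ \tfrac12\alpha^T\mathbf Q_\lambda\alpha-b^T\alpha\qquad\text{s.t. all increments are nonnegative.}$$
Here $n^{-C}\mathbf I\preceq\mathbf Q_\lambda\preceq n^C\mathbf I$ and $\|\mathbf Q_\lambda-\mathbf Q_{\lambda'}\|\le n^C\eta$. The vector $b$ is Gaussian, with covariance at least $n^{-C}\mathbf I$.

Put $\nu=\mathbf Q_\lambda\alpha-b$ at the solution. For each increment, $\alpha_j\ge0$, $\nu_j\ge0$ and $\alpha_j\nu_j=0$. The optimality conditions at $\lambda$ and $\lambda'$ give
$$(\alpha-\alpha')^T\mathbf Q_\lambda(\alpha-\alpha')\le(\alpha-\alpha')^T(\mathbf Q_{\lambda'}-\mathbf Q_\lambda)\alpha'.$$
Hence $\|\alpha-\alpha'\|+\|\nu-\nu'\|\le n^C\eta\|y\|$, which proves the first assertion.

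Suppose that $\|y\|\le n$, and that increment $j$ is zero at exactly one of $t$ and $t'$. Complementarity then implies
$$\alpha_j'+\nu_j'\le\epsilon:=n^C\eta .$$
We bound the probability that this inequality holds, at a fixed grid point, for all $j$ in a fixed set $K$ of $d+1$ increments.

Let $\alpha^\circ$ solve the problem at that grid point with the extra constraint $\alpha_K=0$. It depends only on $b_{K^c}$. The vector $\alpha'_{K^c}$ solves the same reduced problem, with $b_{K^c}$ shifted by at most $n^C\epsilon$. Thus $\|\alpha'-\alpha^\circ\|\le n^C\epsilon$. It follows that
$$b_K=(\mathbf Q_{\lambda'}\alpha')_K-\nu'_K$$
lies within $n^C\epsilon$ of a function of $b_{K^c}$. Given $b_{K^c}$, the vector $b_K$ is Gaussian with covariance at least $n^{-C}\mathbf I$. The probability is therefore at most $(n^C\eta)^{d+1}$.

There are at most $n^C\eta^{-d}$ choices of the grid point and of $K$. The total probability is at most $n^C\eta$, which is below $n^{-4}$ for large $C_0$. Outside this event and $\{\|y\|>n\}$, the ties at $t$ and $t'$ differ in at most $d$ places, simultaneously for all $t$.

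At fixed $\lambda$, removing one tie adds $vv^T/\|v\|_Q^2$ to $\mathbf M$ for some $v$, by (7). This changes $D$ by $\|\mathbf Xv\|^2/\|v\|_Q^2\le1$. With the ties fixed, replacing $\lambda$ by $\lambda'$ changes $D$ by at most $n^C\eta\le1$. ∎

### C.2 Concentration on the grid

Fix a grid point, and let $F=\hat f_t-g$ for a deterministic vector $g$. For $|u|\le1/2$, the map $z\mapsto z-uF(z)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[\exp\big(uz^TF-\tfrac12u^2\|F\|^2\big)\det(\mathbf I-u\mathbf H_t)\Big]=1 .$$
Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, and $\operatorname{tr}\mathbf H_t^2\le D$, we obtain
$$
\mathbb E\exp\Big\{u(z^TF-D)-u^2\big(\tfrac12\|F\|^2+D\big)\Big\}\le1. \tag{16}
$$

The grid has at most $n^C$ points. By union bounds, the statements in the rest of this subsection hold simultaneously at all of them, with probability at least $1-n^{-3}$. We include in this event the bound $\|z\|^2=n+O(\sqrt{n\log n})$.

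Write $e=\|\hat f_t-f\|$. By (6), both $e$ and $\|\hat\beta-m\|_Q$ are 1-Lipschitz functions of $z$. So is $\sqrt{2S(m)}$. Indeed, the gradient of $S(m)$ is $\mathbf X(\beta^\circ-m)$, where $\beta^\circ$ is the maximizer, and strong concavity gives $\|\beta^\circ-m\|_Q^2\le2S(m)$. Gaussian concentration, (9) and (10) yield
$$
|e-\sqrt R|\lesssim\sqrt{\log n},\qquad S(m)+\|\hat\beta-m\|_Q^2\lesssim\mathbb ES(m)+\log n. \tag{17}
$$

First take $g=\mathbf Xm$ and $u=-1/4$ in (16). Markov's inequality gives
$$\tfrac34D\le z^TF+\tfrac18\|F\|^2+C\log n .$$
Here $z^TF\le S(m)+\frac12\|\hat\beta-m\|_Q^2$ and $\|F\|\le\|\hat\beta-m\|_Q$. By (15) and (17),
$$
D\lesssim\min\{(e^2+\log n)\log^3n,\ n^{1/3}\log^2n\}. \tag{18}
$$

Next take $g=f$ and $u=\pm2^{-j}$, for $1\le j\le\log_2n$. For all these values,
$$|z^T(\hat f_t-f)-D|\le|u|(e^2+D)+C\log n/|u| .$$
Since $e^2+D\lesssim n$, we can choose $|u|$ of order $\{\log n/(e^2+D+\log n)\}^{1/2}$. Then (18) gives
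$$
|z^T(\hat f_t-f)-D|\lesssim\log^2n\,\big(e+\sqrt{\log n}\big). \tag{19}
$$

### C.3 The selected fit

By Lemma 4, the bounds (18), (19) and the first bound in (17) extend to all $t\in\mathcal T$, with probability at least $1-2n^{-3}$. Since
$$\mathrm{RSS}=\|z\|^2+e^2-2z^T(\hat f_t-f),$$
(19) proves (2). In particular $\mathrm{RSS}\ge n/2$.

By (18), $D\le\sqrt n$ for all candidates. Hence $n\log\mathrm{GCV}$ and $\mathrm{AIC}$ both equal $n\log\mathrm{RSS}+2D+O(1)$. Fix any $t\in\mathcal T$, and write $\hat e$ and $\hat D$ for the values at $\hat t$. The definition of $\hat t$ gives
$$\mathrm{RSS}(\hat t)\le\mathrm{RSS}(t)\exp\Big\{\frac{2D-2\hat D+C}{n}\Big\}\le\mathrm{RSS}(t)\Big\{1+\frac{2D-2\hat D+C}{n}\Big\},$$
with a larger $C$ in the last expression.

Since $e\lesssim\sqrt n$, we have $|\mathrm{RSS}(t)-\|z\|^2|\le e^2+2\|z\|e\lesssim\sqrt n\,e$. Therefore
$$\mathrm{RSS}(t)/n=1+O\big((e+\sqrt{\log n})/\sqrt n\big).$$
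Using $D,\hat D\le\sqrt n$ once more,
$$\mathrm{RSS}(\hat t)+2\hat D\le\mathrm{RSS}(t)+2D+C\big(e+\sqrt{\log n}\big).$$
Applying (2) to both sides gives
$$\hat e^2-e^2\lesssim\log^2n\,\big(\hat e+e+\sqrt{\log n}\big).$$
If $\hat e+e\ge\sqrt{\log n}$, dividing by $\hat e+e$ gives $\hat e\le e+C\log^2n$. Otherwise this inequality is immediate. This proves (3).

Finally, $\hat e\le\|y\|+\|f\|$, so $\mathbb E\hat e^4\lesssim n^2$. The exceptional event has probability at most $n^{-2}$, so it contributes $O(1)$ to $\mathbb E\hat e^2$. Minkowski's inequality gives (4). ∎

## D Proof of Corollary 1

With probability tending to one, $\inf_{\mathcal T}e=\inf_{\mathcal T}\sqrt R+O(\sqrt{\log n})$, by (17) and Lemma 4. The two limits now follow from (3) and (4).

It remains to verify the sufficient condition. Constants may now depend on $f$. We may assume that $a\le1/4$, and we put $b=a/10$. Suppose that $R(t)\le n^b$ for some candidate $t$, along a subsequence of sample sizes. We derive a contradiction.

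Let $\bar\tau_j=(\tau_{j+1}+\tau_{j+2}+\tau_{j+3})/3$ and $\gamma_j^\circ=f(\bar\tau_j)$. The Schoenberg spline $\sum_j\gamma_j^\circ B_j$ is uniformly within $C/J$ of $f$. Let $\bar\gamma=\mathbb E\hat\gamma$, and let $\bar g$ be the corresponding spline. By Assumption 2,
$$
J^{-1}\|\bar\gamma-\gamma^\circ\|^2\lesssim R/n+J^{-2}\lesssim n^{-2a}. \tag{20}
$$
In particular, $\bar g\to f$ in $L^2[0,1]$.

*Case $\lambda\ge n^{1-8b}$.* Optimality along the ray through $\hat\beta$ gives $\mathrm{pen}(\hat\beta)=(y-\hat f_t)^T\hat f_t$. Its expectation is at most $C\sqrt{nR}+\mathbb ED\lesssim n^{(1+b)/2}$. By Jensen's inequality,
$$\int(\bar g'')^2\lesssim n^{-1/2+17b/2}\to0 .$$
So $f$ is an $L^2$ limit of affine functions and is itself affine, a contradiction.

*Case $\lambda<n^{1-8b}$.* Choose a power of two $L\asymp Jn^{-2b}$ with $L\ge\max(2,h)$. The sequence $\gamma^\circ$ rises by $O(n^{-2b})$ over each cell, and by $f(1)-f(0)>0$ in total. So at least $cn^{2b}$ interior cells have a rise of at least $cn^{-2b}$.

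For $L\le j\le J-L$, compare $\bar\gamma_j$ with its averages over the $\lceil Jn^{-3b}\rceil$ indices on either side. Monotonicity and (20) give
$$|\bar\gamma_j-\gamma_j^\circ|\lesssim n^{-3b}+n^{-a+3b/2}=o(n^{-2b}).$$
The cells just found therefore have $a_k\gtrsim n^{1/2-3b}\to\infty$. Hence $N\gtrsim n^{2b}$. By Lemma 3, this contradicts $R\le n^b$. ∎

## E Proof of Corollary 2

By (4), it suffices to bound $R(t)$ for one candidate in each case. In this appendix $m$ is any element of $\mathcal K$. Optimality of $\hat\beta$ and the Cauchy–Schwarz inequality give
$$\|\hat\beta-m\|_Q^2\le\big\{\|f-\mathbf Xm\|^2+\mathrm{pen}(m)\big\}^{1/2}\|\hat\beta-m\|_Q+\zeta^T(\hat\beta-m).$$
The last term is at most $S(m)+\frac12\|\hat\beta-m\|_Q^2$, so
$$
R(t)\lesssim\|f-\mathbf Xm\|^2+\mathrm{pen}(m)+\mathbb ES(m). \tag{21}
$$
Take $m$ to be the rescaled coefficient vector of the Schoenberg splines $g_l$ of the $f_l$, with constants moved so that $\int g_l=0$ for $l\ge2$. Each knot interval contains $O(n/J_l)$ design points. This follows by applying the upper bound on $\boldsymbol\Gamma$ to the sum of the four B-splines that are nonzero on that interval.

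*Monotone components.* Take $\lambda=0$. Before the constants are moved, $|f_l-g_l|$ on a knot interval is at most the rise of $f_l$ over that interval and its three neighbors on each side. Hence
$$\|f-\mathbf Xm\|^2\lesssim\sum_ln/J_l\lesssim n^{1/3}.$$

As in Lemma 1, $\mathbb ES(m)$ is bounded by a sum over components of multiples of $\mathbb E\,G(1)$, where
$$G(u)=\sup\{2\varepsilon^Tv-u\|v\|^2:\ m_l+v\text{ is nondecreasing}\}$$
and $\varepsilon$ is a constant multiple of a standard normal vector. We have $G'(u)=-\|\mathrm{iso}(m_l+\varepsilon/u)-m_l\|^2$ and $G(\infty)=0$.

For a nondecreasing $\theta\in\mathbb R^J$ with range $V$, Zhang (2002) showed that
$$\mathbb E\|\mathrm{iso}(\theta+\tau Z)-\theta\|^2\lesssim\tau^{4/3}V^{2/3}J^{1/3}+\tau^2\log(\mathrm eJ).$$
Here $V\lesssim(n/J)^{1/2}$ and $\tau\asymp1/u$. Integrating over $u\ge1$ gives $\mathbb E\,G(1)\lesssim n^{1/3}$. Thus $R\lesssim n^{1/3}$.

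*Smooth components.* Take $\lambda_l=n^{1/5}$, so that $h_l=J_ln^{-1/5}$. The Schoenberg operator reproduces affine functions, so $\|f-\mathbf Xm\|^2\lesssim\sum_lnJ_l^{-4}\lesssim1$. The formula for $g''$ in Appendix A gives $|g_l''|\lesssim1$, and hence $\mathrm{pen}(m)\lesssim n^{1/5}$. Each index set can be partitioned into $O(n^{1/5})$ short intervals. Lemma 1 and (21) give $R\lesssim n^{1/5}$.

*A steep sigmoid.* Take $\lambda=\delta^3(n\delta)^{1/5}$, so that $h=J\delta(n\delta)^{-1/5}$. The coefficients of $m$ are constant on each side of a run of $O(J\delta)$ indices. The preceding estimates, applied to this run, give
$$\|f-\mathbf Xm\|^2\lesssim n\delta(J\delta)^{-4}\lesssim1,\qquad\mathrm{pen}(m)\lesssim\lambda\delta^{-3}=(n\delta)^{1/5}.$$
Partition the run into $O((n\delta)^{1/5})$ short intervals. The rest consists of at most two flat intervals. Lemma 1 and (21) give $R\lesssim(n\delta)^{1/5}+\log n$, and (4) completes the proof. ∎
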